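# Sharp Limits for Jacobian Weights in Stochastic Particle Flow Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic particle flow can be used for importance sampling by conditioning on the Brownian path and weighting each particle with the Jacobian of the resulting map, as proposed by Bunch and Godsill. This weight depends on the square root chosen for the diffusion matrix, although the law of the particle does not. We determine how much this choice can achieve.

Consider the exact flow for a linear Gaussian model, with state dimension $d$, diffusion scale $\gamma>0$ and $m\ge d$ Brownian motions. The infimum of the weight entropy $\mathbb E[w\log w]$ over smooth, properly weighted roots is $d(e^\gamma-1-\gamma/2)$ if $d=1$ or $d=m=2$, and zero in every other case. The original root gives the first value in every dimension. Keeping the entropy bounded as $d$ grows requires a squared Lipschitz constant of at least $(1-o(1))d$ in standardised coordinates, and a closed-form root achieves this with $O(d\log d)$.

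For general smooth, non-explosive flows with $d\ge2$, positive definite diffusion and a smooth positive particle density, we prove that some root with $\max(d,18)$ columns makes the Jacobian weight equal to the ideal importance weight. This last result concerns existence only.

## 1 Introduction

Importance samplers degenerate when a few particles carry most of the weight. Particle flows address this by moving samples from the prior towards the posterior over an interval of pseudo-time (Daum and Huang, 2008). If the motion is deterministic and invertible, the remaining error can be corrected with a Jacobian determinant (Li and Coates, 2017; Heng et al., 2021).

A stochastic flow is harder to weight, because the density of the particle is unknown. Bunch and Godsill (2014) resolve this by including the Brownian path in the target distribution. Conditional on that path the flow is again a map, and its Jacobian gives a computable weight. They show that this agrees with the ideal weight when there is no diffusion. With diffusion it can be much worse, even when the particles have exactly the right distribution.

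The construction contains a free parameter. The law of a particle depends on the diffusion coefficient $\eta$ only through $\eta\eta^T$, but the Jacobian depends on $\eta$ itself. This distinction is familiar in the theory of stochastic flows, as is the relation between Jacobians and relative entropy (Baxendale, 1989; Kunita, 1990). Work on the design of particle flows has instead optimised the matrix $\eta\eta^T$ (Zhang et al., 2024).

Removing the loss altogether means finding a square root whose columns preserve a given density, and the closest earlier results come from geometry. D'Atri and Nickerson (1968) studied orthonormal frames of divergence-free vector fields. Gromov (1986, p. 182) constructed divergence-free frames without orthonormality. Bryant (2010) asked which closed three-manifolds admit orthonormal ones, and Lin (2024) obtained frames there which are orthonormal up to a scalar function. Elworthy et al. (1999) write elliptic generators as sums of squares without drift, using many more vector fields than dimensions.

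In this paper we hold the law of the particle fixed and optimise over the square root. For the Gaussian flow we find the exact infimum of the weight entropy, for every dimension and every number of Brownian motions. We also find, up to a logarithm, how rough the root must be to avoid degeneracy in high dimension. For general smooth elliptic flows on $\mathbb R^d$, $d\ge2$, we construct roots with no loss, without growth conditions on the coefficients. When $d\ge18$ these use exactly $d$ Brownian motions, the fewest possible.

Section 2 defines the weights. Section 3 treats Gaussian flows and Section 4 treats general flows. The longer proofs are in the appendices.

## 2 Importance Weights for Stochastic Flows

### 2.1 Jacobian and Ideal Weights

Let $\pi_\lambda$, $\lambda\in[0,1]$, be positive probability densities on $\mathbb R^d$ leading from the prior to the posterior. A particle starts at $x_0\sim\pi_0$ and follows
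$$dx_\lambda=\zeta_\lambda(x_\lambda)\,d\lambda+\eta_\lambda(x_\lambda)\,d\epsilon_\lambda,\tag{1}$$
where $\epsilon$ is an $m$-dimensional Brownian motion. Throughout, $\pi$, $\zeta$ and $\eta$ are smooth in $(\lambda,x)$, and we assume that (1) does not explode.

We fix $\zeta$ and $D=\frac12\eta\eta^T$. Any smooth $d\times m$ matrix field $\eta$ with this $D$ is called a *root*, and its columns are written $\eta_k$.

Let $J_\lambda=\partial x_\lambda/\partial x_0$ solve the variational equation of (1). The weight in Theorem 2.3 of Bunch and Godsill (2014) is the *Jacobian weight*
$$w_\lambda=\frac{\pi_\lambda(x_\lambda)\det J_\lambda}{\pi_0(x_0)}.\tag{2}$$
A root is *proper* if $\mathbb E[w_1\phi(x_1)]=\int\phi\,\pi_1$ for all bounded $\phi$. In that case $\mathbb E[w_1\mid x_1]$ is the *ideal weight* $\pi_1(x_1)/\upsilon_1(x_1)$, where $\upsilon_\lambda$ is the density of $x_\lambda$. By Jensen's inequality, no proper root can improve on the ideal weight.

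We measure degeneracy by the *weight entropy*
$$\mathcal K=\mathbb E[w_1\log w_1].$$
The limiting effective sample fraction $1/\mathbb E[w_1^2]$ is at most $e^{-\mathcal K}$. When the log-weight is concentrated under the target, $e^{\mathcal K}$ is also roughly the number of particles required (Chatterjee and Diaconis, 2018).

### 2.2 Dependence on the Root

Define
$$h_k=\frac{\operatorname{div}(\pi\eta_k)}{\pi},\qquad \mathcal R=\frac1\pi\Big[\partial_\lambda\pi+\operatorname{div}(\pi\zeta)-\sum_{ij}\partial_i\partial_j(\pi D_{ij})\Big].$$
The residual $\mathcal R$ vanishes for an exact flow and does not depend on the root.

**Proposition 2.1.** *The log-weight $W_\lambda=\log w_\lambda$ satisfies*
$$dW=\mathcal R\,d\lambda+\sum_k\Big[h_k\,d\epsilon_k+\big(\tfrac12h_k^2+\eta_k\cdot\nabla h_k\big)d\lambda\Big].\tag{3}$$
*For proof see Appendix A.*

## 3 Limits for Gaussian Flows

### 3.1 The Standardised Flow

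For a linear Gaussian model, $\pi_\lambda=\mathcal N(\mu_\lambda,P_\lambda)$. The exact flow of Bunch and Godsill (2014, Proposition 3.3) can be written
$$\zeta_\lambda(x)=\dot\mu_\lambda+\tfrac12\big(\dot P_\lambda P_\lambda^{-1}-\gamma I\big)(x-\mu_\lambda),\qquad D_\lambda=\tfrac\gamma2P_\lambda.$$
Fix $\gamma>0$. Let $\dot F=\frac12\dot PP^{-1}F$ with $F_0=P_0^{1/2}$, so that $FF^T=P$. The variable $z=F^{-1}(x-\mu)$ then obeys
$$dz=-\tfrac\gamma2z\,d\lambda+\sqrt\gamma\,O_\lambda(z)\,d\epsilon,\qquad OO^T=I_d,\qquad z_0\sim\mathcal N(0,I),\tag{4}$$
where $O=\gamma^{-1/2}F^{-1}\eta$. This change of variables preserves (2), so we identify the root with $O$. The *original root* $\eta=\sqrt\gamma P^{1/2}$ has $O$ independent of $z$.

The *roughness* of a root is
$$\Lambda^2=\sup_{\lambda,z}\sum_{ijk}(\partial_iO_{jk})^2.$$
We call $O$ *regular* if each of its derivatives is bounded. Regular roots are proper (Appendix B).

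**Proposition 3.1.** *The original root has $\mathbb E[w_1^2]<\infty$ if and only if $\gamma<\log(4/3)$. If $\gamma>\log(4/3)$, then every root of (4) with $\Lambda<\infty$ has $\mathbb E[w_1^2]=\infty$.*

**Proof.** The original root gives $w^\circ=\exp\{\frac12(|z_0|^2-|z_1|^2-\gamma d)\}$. Since $z_0-z_1$ and $z_0+z_1$ are independent Gaussians,
$$\mathbb E[(w^\circ)^p]=e^{-p\gamma d/2}\big[1-p^2(1-e^{-\gamma})\big]^{-d/2}$$
when the bracket is positive, and the moment is infinite otherwise.

For any root the law of $(z_0,z_1)$ is the same, and $w_1=w^\circ e^U$. If $\Lambda<\infty$, then (7) below expresses $U$ through integrals with bounded integrands, so $U$ has all exponential moments. By Hölder's inequality, $w_1\in L^2$ would give $w^\circ\in L^p$ for all $p<2$. This is false when $\gamma>\log(4/3)$. ∎

The threshold is about $0.288$, just below the value $\gamma=0.3$ used in several illustrations by Bunch and Godsill.

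### 3.2 The Smallest Weight Entropy

**Theorem 3.2.** *For the flow (4), the original root has $\mathcal K=d(e^\gamma-1-\gamma/2)$. For $m\ge d$, the infimum over all proper $d\times m$ roots is*
$$\inf\mathcal K=\begin{cases}d\,(e^\gamma-1-\gamma/2)&\text{if }d=1\text{ or }d=m=2,\\[2pt]0&\text{otherwise.}\end{cases}$$
*The infimum over regular roots is the same. For proof see Appendices B and C.*

The original root is therefore optimal in one dimension, however many Brownian motions are allowed. It is also optimal among square roots in the plane, but a third Brownian motion brings the infimum to zero.

In the exceptional cases, changing the root only adds an incompressible drift to the reversed flow, and such a drift cannot stop the particles from spreading out. In the other cases there is room to rotate and fold the frame so that its divergence nearly cancels the gradient of the log-density.

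### 3.3 Roughness and Dimension

The folded roots oscillate rapidly. In high dimension some oscillation is unavoidable.

**Theorem 3.3.** *Consider the flow (4).*

*(i) For any $m\ge d$ and $0<\delta\le1$, every proper root with $\Lambda^2\le(1-\delta)d$ satisfies*
$$\mathcal K\ge\frac d2\Big(\sqrt{\gamma^2+\gamma\delta}-\gamma\Big)^2.$$

*(ii) For all sufficiently large $d$, depending on $\gamma$, there is a regular $d\times d$ root with $\Lambda^2\le C_\gamma\, d\log d$ such that $\mathcal K\le1/d$ if $d$ is even, and $\mathcal K\le 1/d+e^\gamma-1-\gamma/2$ if $d$ is odd.*

*For proof see Appendices B and D.*

The root in (ii) is block diagonal, with blocks of size proportional to $\log d$. Identify a block of even size $k\ge16$ with $\mathbb C^{k/2}$. Let $r=|z|$, and let $\Pi_z$ be the orthogonal projection onto $\mathbb Cz$. Take a smooth $\chi$ with values in $[0,1]$, equal to one on $[\frac12,\frac32]$ and supported in $[\frac14,\frac85]$. Set
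$$O(z)=e^{i\alpha(r)}\big[\Pi_z+e^{i\vartheta(r)}(I-\Pi_z)\big],\tag{5}$$
$$\vartheta(r)=\chi(r^2/k)\arccos\Big(1-\frac{r^2}{k-2}\Big),\qquad \alpha(r)=(k-2)\int_0^r\frac{\sin\vartheta(s)}s\,ds,\tag{6}$$
with $\vartheta=0$ off the support of the cutoff. Given these two scalar functions, the whole root can be applied to a vector in $O(d)$ operations. Its weight is exactly one unless some block visits a point outside the shell $k/2\le r^2\le3k/2$.

## 4 Ideal Weights for General Flows

If roughness is unrestricted, the loss can be removed exactly, and the model need not be Gaussian.

**Theorem 4.1.** *Let $d\ge2$ and $m\ge\max(d,18)$. Let $\rho$ be a smooth positive function and $D$ a smooth positive definite matrix field on $[0,1]\times\mathbb R^d$. There is a smooth $d\times m$ field $\eta$ with*
$$\eta\eta^T=2D,\qquad\operatorname{div}(\rho\,\eta_k)=0\quad(k=1,\dots,m).$$
*For proof see Appendix E.*

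**Corollary 4.2.** *Suppose that (1) has positive definite $D$, and that $d\ge2$ and $m\ge\max(d,18)$.*

*(i) Some root gives $W_1=\int_0^1\mathcal R_\lambda(x_\lambda)\,d\lambda$. For an exact flow it gives $w_1=1$.*

*(ii) If $\upsilon$ is smooth and positive on $[0,1]\times\mathbb R^d$, some root gives $w_\lambda=\pi_\lambda(x_\lambda)/\upsilon_\lambda(x_\lambda)$ for all $\lambda$, almost surely.*

**Proof.** For (i), take $\rho=\pi$ and use (3). For (ii), take $\rho=\upsilon$ and apply (3) with $\upsilon$ in place of $\pi$. The residual vanishes by the Fokker–Planck equation, so $\upsilon_\lambda(x_\lambda)\det J_\lambda=\pi_0(x_0)$. Substitute this in (2). ∎

The diffusion matrix of the approximate Gaussian flow of Bunch and Godsill is smooth and positive definite whenever $\gamma>0$ and the observation function is smooth.

## 5 Discussion and Conclusions

Conditioning on the Brownian path has an unavoidable cost for the Gaussian flow precisely when $d=1$ or $d=m=2$. Elsewhere the cost can be made arbitrarily small by changing the root. Three points limit the scope of these results.

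- The lower bounds concern the Jacobian weight. The weight $\exp\int\mathcal R\,d\lambda$ is already known from a different extended target, based on backward transition kernels (Neal, 2001; Vaikuntanathan and Jarzynski, 2008). Corollary 4.2(i) shows that it is also the Jacobian weight of a suitable flow.
- All statements are in continuous pseudo-time. Rougher roots may need smaller integration steps, and we have not analysed that cost.
- Theorem 4.1 is not an algorithm, and the root in Corollary 4.2(ii) depends on the unknown particle density.

We do not know whether Theorem 4.1 holds with $m=d$ for $3\le d\le17$, or whether the logarithm in Theorem 3.3 is needed.

## Appendix A. Weight Evolution: Proof of Proposition 2.1

The variational equation gives
$$d\log\det J=\Big(\operatorname{div}\zeta-\tfrac12\sum_k\operatorname{Tr}[(\nabla\eta_k)^2]\Big)d\lambda+\sum_k\operatorname{div}\eta_k\,d\epsilon_k.\tag{7}$$
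Add Itô's formula for $\Xi=\log\pi$. The martingale part of $dW$ is $\sum_kh_k\,d\epsilon_k$, and its drift is
$$\mathcal R+\tfrac12\sum_k\Big[\pi^{-1}\sum_{ij}\partial_i\partial_j(\pi\eta_{ik}\eta_{jk})+\eta_k^T\nabla^2\Xi\,\eta_k-\operatorname{Tr}[(\nabla\eta_k)^2]\Big].$$
The vector with components $\sum_j\partial_j(\pi\eta_{ik}\eta_{jk})$ is $\pi\big(h_k\eta_k+(\eta_k\cdot\nabla)\eta_k\big)$. Its divergence, divided by $\pi$, is
$$h_k^2+2\eta_k\cdot\nabla h_k+\operatorname{Tr}[(\nabla\eta_k)^2]-\eta_k^T\nabla^2\Xi\,\eta_k.$$
Substitution gives (3). ∎

## Appendix B. The Reversed Flow: Lower Bounds in Theorems 3.2 and 3.3

Write $O_k$ for the columns of $O$, and put
$$a_k=\operatorname{div}O_k,\qquad v=Oa,\qquad\tau=\sum_k\operatorname{Tr}[(\nabla O_k)^2].$$
Then $h=\sqrt\gamma(a-O^Tz)$ and $|\tau|\le\Lambda^2$. Differentiating $OO^T=I$ gives $v=-\sum_k(O_k\cdot\nabla)O_k$. Adding the divergences of the two expressions for $v$ gives
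$$2\operatorname{div}v=|a|^2-\tau.\tag{8}$$

### B.1 Reversal

Let $Q=w_1\mathbb P$, $\tilde z_s=z_{1-s}$ and $\tilde\epsilon_s=\epsilon_{1-s}-\epsilon_1$. Coefficients are now evaluated at pseudo-time $1-s$.

Suppose first that $O$ is regular. Then $z_0\mapsto z_1$ is almost surely a diffeomorphism, whose inverse is obtained by running the Stratonovich equation backwards (Kunita, 1990, Chapter 4). Changing variables conditional on $\epsilon$ shows that, under $Q$, $z_1$ is standard normal and independent of the Brownian motion $\epsilon$. In particular $O$ is proper.

The Stratonovich drift of (4) is $-\frac\gamma2(z-v)$. Reversing and converting back to Itô form gives
$$d\tilde z=\gamma(\tfrac12\tilde z-v)\,ds+\sqrt\gamma\,dB=\big(-\tfrac\gamma2\tilde z-\sqrt\gamma\,Oh\big)ds+\sqrt\gamma\,dB,\tag{9}$$
where $B=\int O\,d\tilde\epsilon$ is a Brownian motion under $Q$. The same conversion in (3) gives $W_1=U_1$, where
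$$U_s=-\int_0^sh\cdot d\tilde\epsilon+\tfrac12\int_0^s|h|^2ds'.$$

These formulas hold for every proper root. To see this, compose $O$ with a compactly supported smooth map equal to the identity on a large ball. This gives a regular root, and the two weighted laws agree on paths staying in that ball. Since $\mathbb E w_1=1$, the $Q$-probability of these paths tends to one with the radius.

It follows that
$$\mathcal K=\tfrac12\,\mathbb E_Q\int_0^1|h|^2ds.\tag{10}$$
This is immediate if the right side is finite. Otherwise, let $T\le1$ be the time at which $\int|h|^2$ reaches $n$, or $T=1$ if it does not. The supermartingale inequality $\mathbb E_Qe^{-(U_1-U_T)}\le1$ and Jensen's inequality give $\mathcal K\ge\frac12\mathbb E_Q\int_0^T|h|^2$. Now let $n\to\infty$.

### B.2 Moments and Entropy

We may assume $\mathcal K<\infty$. Put $M_s=\mathbb E_Q|\tilde z_s|^2$. By the second form of (9), $\tilde z_s$ is a standard normal vector minus $\sqrt\gamma\int_0^se^{-\gamma(s-s')/2}Oh\,ds'$. Cauchy–Schwarz and (10) give
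$$\sqrt{M_s}\le\sqrt d+\sqrt{2\mathcal K}.\tag{11}$$
Itô's formula gives $M'=\gamma(M-2\mathbb E_Q[\tilde z\cdot v]+d)$. Since $|h|^2=\gamma(|a|^2-2z\cdot v+|z|^2)$,
$$\mathcal K=\tfrac12(M_1-d)+\tfrac\gamma2\int_0^1\big(\mathbb E_Q|a|^2-d\big)ds.\tag{12}$$

We use the following entropy identity (Föllmer, 1986; see Ambrosio et al., 2008, Chapter 10, for the chain rule). Suppose that $d\tilde z=b_s(\tilde z)ds+\sqrt\gamma\,dB$ starts from a standard normal law and that $\mathbb E\int_0^1|b|^2ds<\infty$. Then its marginals have densities $q_s$, the Fisher information $I_s=\int|\nabla q_s|^2/q_s$ is integrable in $s$, and $S_s=-\int q_s\log q_s$ is absolutely continuous with
$$S'=\tfrac\gamma2I-\int b\cdot\nabla q.$$

By (10) and (11) this applies to (9). For almost every $s$, both $bq$ and $b\cdot\nabla q$ are integrable. If $\operatorname{div}v$ is bounded, integration by parts with a cutoff therefore gives
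$$S'=\tfrac\gamma2\big(d+I-2\,\mathbb E_Q\operatorname{div}v\big).\tag{13}$$

### B.3 The Exceptional Cases

If $d=1$, then $O$ is a unit row vector and $v=O\cdot\partial_1O=0$. If $d=m=2$, each column of $O$ takes values in the unit circle. Hence $\nabla O_k$ has rank at most one, and $\tau=|a|^2$. In both cases $\operatorname{div}v=0$.

The entropy power $N=e^{2S/d}/(2\pi e)$ satisfies $NI\ge d$ (Stam, 1959) and $M\ge dN$. Thus (13) gives $N'\ge\gamma(N+1)$ with $N_0=1$, so that $M_1\ge d(2e^\gamma-1)$. By (12),
$$\mathcal K\ge d(e^\gamma-1-\gamma/2).$$
For a state-independent root in any dimension, $a=0$ and $M'=\gamma(M+d)$, so equality holds.

### B.4 Bounded Roughness

If $\Lambda<\infty$, then $\operatorname{div}v$ is bounded by (8). Combining (8), (12) and (13),
$$\mathcal K=\big[\tfrac12(M_1-d)-(S_1-S_0)\big]+\tfrac\gamma2\int_0^1(I_s+\mathbb E_Q\tau)\,ds.$$
The bracket is the relative entropy of $q_1$ with respect to $\mathcal N(0,I)$, so it is non-negative.

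Write $\mathcal K=d\theta^2/2$ with $\theta\ge0$. By (11), $I_s\ge d^2/M_s\ge d(1+\theta)^{-2}\ge d(1-2\theta)$. Since $\tau\ge-(1-\delta)d$, we obtain $\theta^2\ge\gamma(\delta-2\theta)$. Solving for $\theta$ proves Theorem 3.3(i). ∎

## Appendix C. Folded Roots: Upper Bound in Theorem 3.2

Let $d\ge2$ and $m\ge\max(d,3)$. We construct an $m\times m$ orthogonal matrix field with rows $o_i$, and use its first $d$ rows. The use of a rapidly traversed loop comes from convex integration (Gromov, 1986).

Fix $L,\delta>0$. Let $b(z)$ be $z$ times a smooth, compactly supported cutoff with values in $[0,1]$, equal to one on $|z|\le L$. Set $b_i=0$ and $\partial_i=0$ for $i>d$. Define the *defect*
$$g=\sum_i(\partial_io_i-b_io_i).$$
Then $v=b+Og$ and
$$|h|/\sqrt\gamma\le|g|+|z|1_{\{|z|>L\}}.\tag{14}$$

**Rotation.** For large $K$, define
$$n=e_2\cos Kz_1+e_3\sin Kz_1,\qquad\nu=-e_2\sin Kz_1+e_3\cos Kz_1,$$
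and put $\beta=-b_2/K$ and $c=\sqrt{1-\beta^2}$. For each choice of signs $\sigma=(\sigma_1,\sigma_3,\dots,\sigma_m)$ with product one, let $O^\sigma$ have rows
$$o_1=\sigma_1c\,e_1+\beta\nu,\quad o_2=n,\quad o_3=\sigma_3(c\,\nu-\sigma_1\beta e_1),\quad o_i=\sigma_ie_i\ \ (i\ge4).$$
Since $\partial_1\nu=-Kn$, its defect is, uniformly in $z$,
$$g^\sigma=-\sigma_1b_1e_1-\sigma_3b_3\nu-\sum_{i\ge4}\sigma_ib_ie_i+O(K^{-1}).$$
There are at least two signs, so each has average zero over the admissible $\sigma$. Fix $K$ so that every $|g^\sigma\cdot n|$, and the norm of the average of the $g^\sigma$, is at most $\delta$.

**Folding.** The frame $O^\sigma$ is obtained from $(e_1,n,\nu,e_4,\dots)$ by rotating rows 1 and 3 through the angle $\sigma_1\arcsin\beta$, and then applying a sign matrix. The sign matrices lie in the connected group $SO(m-1)$ fixing row 2. Interpolating the sign matrix and the factor $\sigma_1$ gives a smooth loop $O(z,s)$, $s\in\mathbb R/\mathbb Z$, which visits every $O^\sigma$ and always has second row $n$.

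Its defect $g(z,s)$, computed with $s$ frozen, is bounded by a constant $C$. Reparametrise the loop so that it rests for equal times at the frames $O^\sigma$, and moves only on a set $\mathcal T$ of measure $\delta'$. This does not change $C$.

Let $g^\perp$ be the component of $g$ orthogonal to $n$, and let $\bar g^\perp$ be its mean over $s$. The row vector $u=-\int_0^s(g^\perp-\bar g^\perp)\,ds'$ is periodic in $s$ and orthogonal to $n$. Define
$$\hat O(z)=\Big[O(z,s)\exp\big\{(n^Tu-u^Tn)/K'\big\}\Big]_{s=K'z_2}.$$
This field is regular. Only its second row is differentiated in $z_2$ when forming the defect, and that row is $n+u/K'+O(K'^{-2})$ as a smooth function of $(z,s)$. The defect of $\hat O$ is therefore
$$\hat g=g+\partial_su+O(1/K')=(g\cdot n)n+\bar g^\perp+O(1/K').$$
For small $\delta'$, and then large $K'\ge1$, we obtain
$$|\hat g|\le3\delta+C\,1_{\{K'z_2\in\mathcal T\}}.$$

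**The weight entropy.** The field $v$ is bounded independently of $\delta'$ and $K'$. When $v$ is omitted from (9), the second coordinate of $\tilde z_s$ is Gaussian with variance at least one. The event in the last display then has probability at most $2\delta'$. By Girsanov's theorem and Cauchy–Schwarz, its $Q$-probability is at most $C'\sqrt{\delta'}$, with $C'$ independent of $\delta'$ and $K'$.

We can thus arrange that $\mathbb E_Q\|\hat g\|^2\le16\delta^2$, where $\|\hat g\|^2=\int_0^1|\hat g(\tilde z_s)|^2ds$. Since $|b|\le|z|$, Gronwall's inequality in (9) gives
$$|\tilde z_s|\le Y+C_\gamma\|\hat g\|,\qquad Y=C_\gamma\big(|\tilde z_0|+\sup_s|B_s|\big).$$
The variable $Y$ is square integrable, and its law does not depend on the construction. By (10) and (14),
$$\sqrt{2\mathcal K/\gamma}\le2\big(\mathbb E[Y^21_{\{Y>L/2\}}]\big)^{1/2}+4(1+2C_\gamma)\delta.$$
Let $L\to\infty$ and $\delta\to0$. ∎

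## Appendix D. The Closed-Form Root: Proof of Theorem 3.3(ii)

Constants here may depend on $\gamma$. Consider one block. The root (5) is constant near zero and outside a ball, so it is regular. Wherever it varies,
$$|\alpha'|\le C\sqrt k,\qquad|\vartheta'|\le C,\qquad\sum_i\|\partial_i\Pi_z\|_F^2\le Ck/r^2\le C'.$$
Its roughness is therefore at most $Ck^2$.

For a constant vector $\xi\in\mathbb C^{k/2}$, write $\langle z,\xi\rangle=\sum_j\bar z_j\xi_j$. The divergence of a complex vector field $X$ is $2\operatorname{Re}\sum_j\partial X_j/\partial z_j$. This gives
$$\operatorname{div}(O\xi)=\operatorname{Re}\Big[e^{i\alpha}\langle z,\xi\rangle\Big(\frac{i\alpha'}r+\frac{(k-2)(1-e^{i\vartheta})}{r^2}\Big)\Big],\qquad z\cdot O\xi=\operatorname{Re}\big[e^{i\alpha}\langle z,\xi\rangle\big].$$
By (6), the factor in large parentheses is real, so that
$$v=\frac{(k-2)(1-\cos\vartheta)}{r^2}\,z.$$
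The scalar multiplying $z$ lies in $[0,1]$ and equals one on the shell $k/2\le r^2\le3k/2$. Hence $h=0$ on the shell, $|h|^2\le\gamma|z|^2$ everywhere, and $\mathbb E_Q|\tilde z_s|^4\le Ck^2$.

Until it is outside the shell, (9) agrees with a stationary Ornstein–Uhlenbeck process. For that process $e^{\gamma s}(|z_s|^2-k)$ is a martingale. Doob's inequality for its exponentials, with the chi-squared moment generating function, bounds the probability of ever being outside the shell by $2e^{-ck}$. Cauchy–Schwarz in (10) now bounds the entropy of the block by $Cke^{-ck/2}$.

Take an even $k$ close to $C\log d$, with $C$ large. Divide $2\lfloor d/2\rfloor$ coordinates into even blocks of sizes between $k$ and $2k$, and use the original root on any remaining coordinate. Entropy and roughness add over the blocks, which gives the result. ∎

## Appendix E. Divergence-Free Roots: Proof of Theorem 4.1

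Notation in this appendix is local to it. Put $A=2\rho^2D\oplus I_{m-d}$, and extend $A$ to all $\lambda\in\mathbb R$ by extending its matrix logarithm. Set $\partial_l=0$ for $l>d$. It suffices to find a smooth $m\times m$ field $V$, with rows $V_j$, such that
$$VV^T=A,\qquad\sum_j\partial_jV_j=0.\tag{15}$$
The first $d$ rows of $V/\rho$ are then the required root.

We first solve a model problem in auxiliary fast variables, and then perturb it. The auxiliary space has a dilation symmetry, which allows the frequency to grow as quickly as necessary at infinity.

### E.1 Reduction to a Model Problem

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and take
$$G=\begin{pmatrix}1&4\\4&17\end{pmatrix},\qquad\omega=\begin{pmatrix}1\\2+\sqrt5\end{pmatrix},\qquad\varrho=9+4\sqrt5,$$
so that $\det G=1$ and $G\omega=\varrho\omega$. Write $y=(y_1,y_2)\in\mathbb T^2\times\mathbb T^2$, with $G$ acting on both factors. Let $Z$ be the compact five-dimensional manifold of pairs $(y,t)$, $t\in\mathbb R$, with $(y,t+1)$ identified with $(Gy,t)$.

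The commuting vector fields $X_l=\varrho^{-t}\omega\cdot\nabla_{y_l}$, $l=1,2$, are well defined on $Z$. Put $X_l=0$ for $l>2$, and let $\mathcal M=\mathbb R^{1+d}\times Z$.

For an invertible matrix field $V$ on $\mathcal M$, let $\Gamma_l=(X_lV)V^{-1}$. Call $V$ *free* if, at every point and for every symmetric $S\ne0$,
$$\sum_{l=1}^2\sum_{j,p}(S\Gamma_l)_{jp}\;e^l\wedge e^j\wedge e^p\ne0,\tag{16}$$
where the $e^j$ are the coordinate forms on $\mathbb R^m$.

**Lemma E.1.** *There are smooth maps $B^0_{jl}=-B^0_{lj}:\mathcal M\to\mathbb R^m$ such that the matrix with rows $V_j=\sum_lX_lB^0_{jl}$ is free and satisfies $VV^T=A$.*

The lemma is proved in E.2–E.4. To deduce the theorem we use the Nash–Gromov implicit function theorem (Gromov, 1986, Section 2.3.2; see also De Leo, 2017, Theorem 1 and Corollary 1):

> Let $\mathcal P$ be a smooth nonlinear differential operator between vector bundles over a manifold. Suppose that, on the sections satisfying an open condition on a finite jet, its linearisation has a right inverse which is a linear differential operator with coefficients depending smoothly on a finite jet of the section. Let $F_0$ be a smooth section satisfying the condition. Then, for some finite $k$, every smooth section in some Whitney $C^k$ neighbourhood of $\mathcal P(F_0)$ is the image of a smooth section.

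For a function $\varepsilon$ and an antisymmetric array $B$ on $\mathcal M$, define
$$Y_l=X_l+\varepsilon\partial_l-\frac{\partial_l\varepsilon}{\log\varrho}\,\partial_t,\qquad V_j=\sum_l(Y_l+\partial_l\varepsilon)B_{jl},\qquad\mathcal P(B,\varepsilon)=(VV^T,\varepsilon).$$
Following the method of Nash (1956), we invert the linearisation algebraically. Given a totally antisymmetric array $C$, define a variation $\dot B$ by $V_i\cdot\dot B_{jl}=C_{ijl}$. Then
$$V_i\cdot\dot V_j=\sum_l\big[(Y_l+\partial_l\varepsilon)C_{ijl}-(Y_lV_i)\cdot\dot B_{jl}\big].$$
The first term cancels on symmetrising in $i$ and $j$. The variation of $VV^T$ is thus a pointwise linear function $\mathcal L(C)$.

At $\varepsilon=0$, its pairing with a symmetric matrix $S$ is $-2\sum(S\Gamma_l)_{jp}C_{pjl}$. So (16) says that $\mathcal L$ is onto. Invertibility of $V$ and surjectivity of $\mathcal L$ are open conditions on the 2-jet of $(B,\varepsilon)$, and $\mathcal L^T(\mathcal L\mathcal L^T)^{-1}$ is then a right inverse. A prescribed variation of $\varepsilon$ contributes a known first-order term, which we subtract beforehand. The implicit function theorem therefore applies at $(B^0,0)$.

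Since $Z$ is compact, every Whitney $C^k$ neighbourhood of zero contains a strictly positive smooth function $\varepsilon(\lambda,x)$. One is obtained by summing a partition of unity with sufficiently small positive coefficients. For such an $\varepsilon$ we obtain a smooth $B$ with $VV^T=A$.

Now restrict to the graph
$$\iota(\lambda,x)=\big(\lambda,x,\;y_1=x_1\omega,\;y_2=x_2\omega,\;t=-\log_\varrho\varepsilon(\lambda,x)\big).$$
The chain rule gives $V_j\circ\iota=\sum_l\partial_l(\varepsilon\,B_{jl}\circ\iota)$. Since $B$ is antisymmetric, $V\circ\iota$ satisfies (15).

### E.2 The First Two Rows

Put $n=m-2\ge16$, and let $\mathcal H$ be the two-dimensional manifold of positive definite $2\times2$ matrices with determinant one. A block Cholesky factorisation gives, smoothly,
$$A=\mu^2L\operatorname{diag}(M,I_n)L^T,$$
where $\mu>0$, $M\in\mathcal H$, and the first two rows of $L$ are $(I_2\ \ 0)$.

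It suffices to construct, on $\mathcal H\times Z$, a free matrix
$$V^0=\begin{pmatrix}X_2f\\-X_1f\\\nu\end{pmatrix},\qquad V^0V^{0T}=\operatorname{diag}(M,I_n),\tag{17}$$
whose lower block $\nu$ has mean zero in $y$. Indeed, $V=\mu LV^0$ is then free, because $L$ fixes $e^1$ and $e^2$. For the potentials take $B^0_{12}=\mu f$ and
$$B^0_{jl}=X_l(X_1^2+X_2^2)^{-1}V_j\qquad(j\ge3,\ l\le2),$$
and set $B^0_{jl}=0$ when $j,l\ge3$. The inverse acts on functions with mean zero in $y$. It preserves smoothness because $|k\cdot\omega|\ge c/|k|$ for non-zero $k\in\mathbb Z^2$.

To construct $f$ we need a smooth form of Selling's decomposition (compare Bonnans et al., 2023). The cones generated by $kk^T$, $k'k'^T$ and $(k+k')(k+k')^T$, for bases $(k,k')$ of $\mathbb Z^2$, cut $\mathcal H$ into the ideal triangles of the Farey tessellation. Its edges are disjoint and locally finite. Near an edge, write
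$$M^{-1}=c\,kk^T+c'k'k'^T+s(kk'^T+k'k^T),$$
where $s=0$ and $c,c'>0$ on the edge. For any number $g$ this equals
$$(c-g)kk^T+(c'-g)k'k'^T+\sum_\pm\frac{g\pm s}2(k\pm k')(k\pm k')^T.$$

The choice $g=|s|$ gives the decompositions in the two adjacent triangles. Replace it by $\delta\psi(s/\delta)$, where $\psi$ is smooth and even, equals $|s|$ for $|s|\ge1$, exceeds $|s|$ otherwise, and equals $|s|+e^{-1/(1-|s|)}$ just inside $\pm1$. Choose the smooth positive width $\delta(M)$ so small that the modified regions are disjoint and $g<\min(c,c')$ on them. All coefficients now have smooth square roots, so
$$M^{-1}=\sum_ka_k(M)^2kk^T.$$
This is a locally finite sum over primitive integer vectors up to sign, with smooth $a_k$. At each $M$, three or four terms are non-zero. Their vectors are among some $k,k',k\pm k'$, so they have distinct classes $[k]$ in the four-point projective line over $\mathbb F_3$.

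Index the standard basis $E_{[k]}$ of $\mathbb C^4$ by these classes. Let $\vartheta(y)\in\mathbb T^2$ list the first coordinates of $y_1$ and $y_2$. Take a smooth $\chi$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(t-j)^2=1$, and put $u(s)=(\cos\frac{\pi s}2,\sin\frac{\pi s}2)$. Define
$$f=\sum_{j\in\mathbb Z}\sum_k\tfrac12\varrho^{t-j}\chi(t-j)\,a_k(M)\,e^{2ik\cdot\vartheta(G^jy)}\;E_{[k]}\otimes u(t-j).$$
This is well defined on $\mathcal H\times Z$, with values in $\mathbb C^4\otimes\mathbb R^2=\mathbb R^{16}\subset\mathbb R^n\subset\mathbb R^m$. Changing a frequency while its amplitude vanishes is a device of Blanuša (1955).

At each point the non-zero terms lie in mutually orthogonal complex lines, and $X_l$ multiplies the $(j,k)$ term by $2i\varrho^{j-t}k_l$. Consequently:

- $X_lf\cdot X_{l'}f=(M^{-1})_{ll'}$, so the first two rows of (17) have Gram matrix $M$.
- The vectors $g_0=X_1X_2f$, $g_1=-X_1^2f$ and $g_2=X_2^2f$ are orthogonal to those rows.
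- The $g_i$ are linearly independent, because a non-zero binary quadratic form cannot vanish on three distinct lines.

### E.3 The Remaining Rows

Write the first two rows of (17) as $M^{1/2}(U\ \ 0)$, where $U$ is $2\times n$ with orthonormal rows. The rows of $\nu^0=(I_n-U^TU\ \ \ U^T)$ form an orthonormal basis of their orthogonal complement.

The translations of $y_1$ and of $y_2$ by $(\pi,0)$ generate a group $\Theta$ of order four. It acts freely on $Z$ and preserves $f$, $\nu^0$ and the $X_l$.

Let $n'=2\lfloor n/2\rfloor$, and let $J$ be the standard complex structure on $\mathbb R^{n'}$. The fundamental group of $SO(n')$ has order two. Hence there is a smooth homotopy of loops $c_t(s)$ from $I$ to $e^{4sJ}$, stationary near $t=0$ and $t=1$. For $y_l=(p,q)$ and $0\le t\le1$, put $\sigma_l=e^{pJ}c_t(q)$. This defines a smooth function on $Z$ which changes sign under the translation of $y_l$. The matrix
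$$\Sigma=\operatorname{diag}(\sigma_1,I_{n-n'})\operatorname{diag}(I_{n-n'},\sigma_2)$$
therefore averages to zero over $\Theta$.

It follows that $\nu=R\Sigma\nu^0$ has mean zero in $y$ for every smooth map
$$R:(\mathcal H\times Z)/\Theta\to SO(n).$$
It remains to choose $R$ so that $V^0$ is free.

Express the $g_i$ in the frame $\nu$, and put $N_l=(X_l\nu)\nu^T$, which is antisymmetric. Suppose that the form in (16) vanishes for some $S$. Let $T$ be the lower $n\times n$ block of $S$, and let $\xi_1,\xi_2$ be the rows of its upper right block. The components with $j,p\ge3$ give
$$\begin{aligned}TN_1+N_1T+\xi_1\wedge g_0+\xi_2\wedge g_1&=0,\\ TN_2+N_2T+\xi_1\wedge g_2-\xi_2\wedge g_0&=0.\end{aligned}\tag{18}$$
If $T=0$ and $\xi=0$, the components $e^1\wedge e^2\wedge e^p$ give $2S_{12}g_0+S_{22}g_1-S_{11}g_2=0$, so that $S=0$. We need only exclude non-zero solutions of (18).

**Lemma E.2.** *For $n\ge16$ and independent $g_0,g_1,g_2\in\mathbb R^n$, the pairs of antisymmetric matrices $(N_1,N_2)$ for which (18) has a solution $(T,\xi)\ne0$ form a set of codimension at least eight.*

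The $g_i$ depend on the value of $R$ but not on its derivatives. With that value fixed, $(X_1R,X_2R)$ maps affinely onto all pairs $(N_1,N_2)$. The exceptional set is semialgebraic in $(g,N)$. Apply a smooth cell decomposition with the $g$ variables first. By Lemma E.2, at least eight of the $N$ coordinates on each cell are smooth functions of the other coordinates.

The exceptional 1-jets of $R$ thus lie in countably many submanifolds of codimension at least eight. The domain of $R$ has dimension seven, so by Thom's jet transversality theorem a generic $R$ avoids them. This proves Lemma E.1.

### E.4 The Dimension Count: Proof of Lemma E.2

Let $\mathcal U$ be the range of $T$, with dimension $r$. Put $\mathcal G=\operatorname{span}(g_0,g_1,g_2)$ and $j=\dim(\mathcal U\cap\mathcal G)$. In the quotient $\mathbb R^n/\mathcal U$, the terms of (18) containing $T$ disappear. There are three cases.

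- If $j=0$, Cartan's lemma puts the images of both $\xi_i$ in $\operatorname{span}(g_0,g_1)\cap\operatorname{span}(g_0,g_2)=\mathbb Rg_0$. Substitution shows that these images vanish, so $\xi_i\in\mathcal U$. In particular, $r=0$ gives only the zero solution.
- If $j=1$, then $\xi_i\in\mathcal U+\mathcal G$, which has dimension $r+2$. Otherwise, contracting with a functional annihilating that space gives $(c_1,c_2)\ne0$ with $c_1g_0+c_2g_1$ and $c_1g_2-c_2g_0$ in $\mathcal U$. These two vectors are independent, a contradiction.
- If $j\ge2$, then $\mathcal U$ has at most $2+(r-2)(n-r)$ parameters, and $\xi$ has at most $2n$.

In every case, $(\mathcal U,\xi)$ has at most $r(n-r)+2r+4$ parameters.

Suppose that the non-zero eigenvalues of $T$ take $\kappa$ distinct absolute values. Let the $i$th occur $p_i$ times with positive sign and $q_i$ times with negative sign. Put
$$r_i=p_i+q_i,\qquad s=\sum_ip_iq_i,\qquad e=\sum_{i<i'}r_ir_{i'}.$$
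Given $\mathcal U$, the matrix $T$ has $\kappa+e+s$ parameters.

In an eigenbasis, the map $N\mapsto TN+NT$ multiplies each entry by a sum of two eigenvalues, so its rank is $r(n-r)+\binom r2-s$. Each of the two equations (18) imposes this many conditions. One parameter is lost because solutions can be rescaled. On this stratum the codimension is therefore at least
$$2\Big[r(n-r)+\binom r2-s\Big]-\big[r(n-r)+2r+3+\kappa+e+s\big]=r(n-3)-3-(\kappa+e+3s).$$

Now $s\le(r^2-2e)/4$ and $e\ge\binom\kappa2$, so
$$\kappa+e+3s\le\tfrac34r^2+\kappa-\tfrac12e\le\tfrac34r^2+\tfrac32.$$
The codimension is thus at least $r(n-3)-\frac34r^2-\frac92$. This is concave in $r$. Its values at $r=1$ and $r=n$ are $n-\frac{33}4$ and $\frac14n^2-3n-\frac92$, and both exceed seven when $n\ge16$. There are finitely many strata, so the lemma follows, and with it Theorem 4.1. ∎
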